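# Simultaneous Inference on VAR Models with Arbitrarily Few Moments via a Balanced De-biased Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct simultaneous confidence intervals for all $p^2$ transition coefficients of a vector autoregressive (VAR) model whose innovations have a single moment of arbitrarily small order. The innovations may be asymmetric and cross-sectionally dependent, and no precision matrix needs to be sparse, or even to exist. If each row of the transition matrix has at most $s$ nonzero entries and the dependence decays geometrically, the multiplier bootstrap is asymptotically exact when $s^2(\log p)^3=o(n)$, up to powers of $\log n$. A lower bound shows that beyond this threshold no estimator admits such a Gaussian approximation, even with Gaussian innovations. The estimator replaces the usual estimated precision matrix by bounded weights that balance clipped sparse affine functions of the past. Under second moment conditions, a version of it runs in polynomial time.

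## 1 Introduction

A VAR model of dimension $p$ has at least $p^2$ coefficients, and $p$ often exceeds the sample size $n$. Sparse transition matrices can be estimated by the Lasso or the Dantzig selector; see Basu and Michailidis (2015) and Han et al. (2015) for Gaussian innovations. Liu and Zhang (2021a) and Wang and Tsay (2023) gave robust estimators under finite moment conditions. For univariate autoregressions, Ling (2005) showed that weighting gives Gaussian limits even when the variance is infinite.

High-dimensional confidence statements usually rest on de-biasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Zhang and Cheng (2017) combined it with the multiplier bootstrap of Chernozhukov et al. (2013). For VAR models, Zheng and Raskutti (2019) assume sub-Gaussian innovations and a sparse precision matrix. Deshpande et al. (2023) reach the sparsity $s=o(\sqrt n/\log p)$ for individual coefficients of a Gaussian VAR, using an $\ell_1$ bound on the decorrelating vectors. Krampe et al. (2021) avoid a sparse precision matrix, but use at least eight moments and structure on the innovation covariance. With finitely many moments, their theory and that of Chernozhukov et al. (2021) cover dimensions polynomial in $n$.

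The closest result is Theorem 2.12 of Liu and Zhang (2021b). It proves bootstrap validity for the maximum error of a weighted one-step estimator, and requires:

- symmetric innovations with finite variance;
- a sparse inverse of $\Sigma_x=\mathbb E[X_0X_0^\top w(X_0)]$, where $w(x)=\min\{1,T^3/|x|_\infty^3\}$, and $\lambda_{\min}(\Sigma_x)\ge c$;
- a pilot estimator whose $\ell_1$ error, summed over all $p^2$ entries, is $o(n^{-1/4})$;
- scaling conditions that include $(\log p)^7=o(n)$ and $T^4=o(\sqrt n)$.

These conditions can rule out high dimensions altogether. Let $A=0$ and let the coordinates be i.i.d. with tails of order $x^{-\nu}$. Then $|X_0|_\infty$ is of order $p^{1/\nu}$, so the eigenvalue condition forces $T\gtrsim p^{1/\nu}$ and hence $p=o(n^{\nu/8})$. For Student's $t_5$ innovations this excludes even $p=n$.

We study the same problem: for the model $X_i=AX_{i-1}+\varepsilon_i$ and a set $\mathcal S$ of entries, possibly all of them, test
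$$H_0:A_{kj}=A^0_{kj}\quad\text{for all }(k,j)\in\mathcal S$$
against the alternative that some entry differs. Our main result, Theorem 2.6, bounds the error in level by $C\Delta_n^{1/2}$, where
$$\Delta_n=\frac{\tau\,(s+\log n)\,\{\log(pn)\}^{3/2}\log n}{\sqrt n}\tag{1.1}$$
and $\tau$ is the time scale of the dependence. It needs one moment of any order $q>0$ and a small-ball condition. Symmetry and sparsity of a precision matrix are not assumed, and the pilot estimator is constructed. For bounded $s$ and $\tau$, it allows $\log p=n^b$ for every $b<1/3$, for example with Cauchy or skewed stable innovations. Theorem 2.7 shows that the exponents of $s$ and $\log p$ in (1.1) cannot be improved. We know of no earlier simultaneous inference result for high-dimensional VAR models that covers infinite variance, or that comes with a matching lower bound.

Three obstacles have to be removed.

(i) At every time point some coordinates are extremely large, so whole observations cannot be down-weighted. We clip only the error of the pilot fit, and learn bounded weights that balance every clipped error that could occur.

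(ii) There is no covariance matrix to invert. We derive the existence of such weights from the small-ball condition alone (Lemma 3.3). This is the main new step.

(iii) The full vector can take about $\tau\log p$ steps to forget its past, which is too long for (1.1). We show that about $\tau\log n$ steps suffice, even for adaptively chosen functions (Lemma 3.1).

Section 2 describes the procedure and states the main theorems. Section 3 contains the estimation tools, and Section 4 the Gaussian approximation. All proofs are in the appendices.

For a vector, $|\cdot|_r$ is the $\ell_r$ norm. For a matrix, $\|A\|_\infty=\max_k\sum_j|A_{kj}|$. We put
$$L=\log(pn),\qquad \phi(u)=\max\{-1,\min\{u,1\}\},\qquad \psi=\tanh .$$
The $j$-th slope of an affine function $h$ on $\mathbb R^p$ is $\partial_jh$. We write $Q$ for the law of $(X_0,\varepsilon_1)$ and $Qg=\int g(x,\varepsilon)\,dQ$, where any randomness in $g$ is held fixed. Positive constants $c,C$ depend only on the constants $q,K,\kappa,\vartheta$ introduced below. "With high probability" means with probability at least $1-C/n$.

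## 2 Main Results

### 2.1 Vector autoregressive model

Let $\varepsilon_i\in\mathbb R^p$, $i\in\mathbb Z$, be i.i.d., with $p\ge2$ and $\mathcal F_i=\sigma(\varepsilon_t:t\le i)$. Consider the stationary process
$$X_i=AX_{i-1}+\varepsilon_i=\sum_{t\ge0}A^t\varepsilon_{i-t}.$$
We label the observations $X_{-n},\dots,X_n$ and, after discarding a few, take $n$ to be a multiple of 6. The $k$-th row of $A$ is $a_k^\top$. Fix a nonempty set $\mathcal S\subset\{1,\dots,p\}^2$ and constants $q,\kappa\in(0,1]$ and $K\ge1$. The parameters $\tau\ge1$, $\gamma\le n$ and $1\le s\le p$ may grow with $n$.

**Assumptions**

- **(A1)** For all $j$ and $t\ge0$, $\mathbb E|\varepsilon_{0j}|^q\le K$ and $\mathbb E|(A^t\varepsilon_0)_j|^q\le\gamma e^{-t/\tau}$.
- **(A2)** For all $u\in\mathbb R^p$, $a\in\mathbb R$ and all rows $k$ occurring in $\mathcal S$,
$$\mathbb P(|u^\top X_0+a|\ge\kappa|u|_\infty)\ge\kappa,\qquad \mathbb P(|\varepsilon_{0k}+a|\ge\kappa)\ge\kappa .$$
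- **(A3)** Every row of $A$ has at most $s$ nonzero entries.

The last assumption is used only for the polynomial-time version.

- **(A4)** $\|A\|_\infty\le K$, and $\mathbb E(u^\top X_0)^2\le K|u|_2^2$ whenever $u$ has at most $2s$ nonzero entries.

**Remark 2.1.** Condition (A1) is a geometric bound on the dependence measure of Wu (2005), and it ensures that the series above converges. Its second part holds if $\max_j\sum_l|(A^t)_{jl}|^q\le(\gamma/K)e^{-t/\tau}$. For $q=1$, this is the decay provided by the spectral decay index of Liu and Zhang (2021b).

Condition (A2) is a small-ball condition of the kind used by Mendelson (2015). It holds if the coordinates of $\varepsilon_0$ are independent and each satisfies its second inequality. To see this, condition on everything except $\varepsilon_{0l}$, where $|u_l|=|u|_\infty$. It continues to hold when an arbitrary independent vector, such as a heavy-tailed common factor, is added to these innovations. Since the second inequality concerns only the rows in $\mathcal S$, the assumptions can also be imposed on the companion form of a VAR($d$) model.

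Throughout, we set
$$m=\lceil12\tau\log n\rceil,\qquad\lambda=\sqrt{mL/n},\qquad\delta=\sqrt s\,\lambda .$$

### 2.2 De-biased estimator

Let $b_k$ be the unique solution of $\mathbb E\psi(\varepsilon_{0k}-b_k)=0$, and put
$$e_{ik}=\varepsilon_{ik}-b_k,\qquad\mu_k=\mathbb E\psi'(e_{0k}),\qquad g_k(x)=b_k+a_k^\top x .$$
Then $X_{ik}=g_k(X_{i-1})+e_{ik}$. The intercept $b_k$ absorbs any asymmetry.

From $X_{-n},\dots,X_0$, Section 2.3 constructs pilot fits $\widehat g_k(x)=\widehat b_k+\sum_j\widehat A_{kj}x_j$ and bounded weight functions $v_1,\dots,v_p$. For $1\le i\le n$ and a constant $\vartheta\in[0,1]$, let
$$\widehat e_{ik}=X_{ik}-\widehat g_k(X_{i-1}),\qquad V_{ij}=v_j(X_{i-1})+(-1)^i\vartheta,\qquad\widehat\mu_k=\frac1n\sum_{i=1}^n\psi'(\widehat e_{ik}).$$
The estimator is a one-step correction in the sense of Bickel (1975):
$$\check A_{kj}=\widehat A_{kj}+\frac1{n\widehat\mu_k}\sum_{i=1}^nV_{ij}\psi(\widehat e_{ik}).\tag{2.1}$$
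The alternating term in $V_{ij}$ serves only to keep the variance away from zero when $X_0$ has no second moment.

To motivate the weights, write $h_k=g_k-\widehat g_k$, so that $\partial_jh_k=A_{kj}-\widehat A_{kj}$. For all real $u$ we have $\mathbb E\psi(e_{0k}+u)=\mu_k\phi(u)+O(\phi(u)^2)$. The leading bias of (2.1) is therefore
$$Q[v_j\phi(h_k)]-\partial_jh_k+O\big(Q\phi(h_k)^2\big).$$
Only bounded functions of $X$ occur here, and we choose $v_j$ to make this expression $O(\delta^2)$.

### 2.3 Estimation of the weights and the pilot

Let $M=\lceil n^{4/q}\rceil$. We use three finite sets of affine functions:

- $\mathcal C$ consists of those with at most $s$ nonzero slopes and all coefficients, including the intercept, in $M^{-1}\mathbb Z\cap[-M,M]$;
- $\mathcal H$ consists of those with at most $2s$ nonzero slopes and all coefficients in $M^{-1}\mathbb Z\cap[-2M,2M]$;
- $\mathcal H_0=\{\pm\lambda,\pm\lambda x_1,\dots,\pm\lambda x_p\}$.

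Choose a dictionary $\mathcal D\in\{\mathcal H,\mathcal H_0\}$ and fix $j$. Put $B=32\kappa^{-6}$, $N=\lfloor n/(3m)\rfloor$ and $U_t=X_{-n+tm}$. Starting from the uniform distribution $\pi_1$ on $\mathcal D$, define for $t=1,\dots,N$
$$\begin{aligned}
F_t(x)&=\sum_{h\in\mathcal D}\pi_t(h)\phi(h(x)),\qquad v_{j,t}(x)=B\phi(nF_t(x)),\\
\Gamma_t(h,x)&=\frac{\phi(\partial_jh)-v_{j,t}(x)\phi(h(x))-2B\phi(h(x))^2}{20B},\\
\pi_{t+1}(h)&\propto\pi_t(h)\exp\Gamma_t(h,U_t).
\end{aligned}\tag{2.2}$$
The weight function is $v_j=N^{-1}\sum_{t=1}^Nv_{j,t}$. It satisfies $|v_j|\le B$.

Approximate balance as a substitute for matrix inversion is due to Javanmard and Montanari (2014); see Hirshberg and Wager (2021) for balance over function classes. The recursion is a multiplicative-weights strategy for a game with vector payoffs (Blackwell, 1956; Freund and Schapire, 1999). Averaging its iterates is the online-to-batch conversion of Cesa-Bianchi et al. (2004).

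**Version I (any moment).** Take $\mathcal D=\mathcal H$ and a fixed $\vartheta\in(0,1]$. Let $R_0=(4K)^{1/q}$ and $c_0=\frac34\psi'(2R_0+2)$. Let $\widehat g_k$ minimize, over $g\in\mathcal C$,
$$\mathcal R_k(g)=\max_{h\in\mathcal H}\frac1n\sum_{i=-n+1}^0\Big\{\psi\big(X_{ik}-g(X_{i-1})\big)\phi(h(X_{i-1}))-\frac{c_0}2\phi(h(X_{i-1}))^2\Big\}.$$
Min-max criteria of this type appear in Audibert and Catoni (2011) and Baraud et al. (2017).

**Version II (polynomial time).** Take $\mathcal D=\mathcal H_0$ and $\vartheta=0$. Compute
$$\widetilde A_{kj}=\frac3{n\lambda}\sum_{-2n/3<i\le-n/3}v_j(X_{i-1})\phi(\lambda X_{ik}).$$
Obtain $\widehat A$, with rows $\widehat a_k^\top$, by keeping the $s$ entries of largest modulus in each row of $\widetilde A$ and setting the others to zero. Let $\widehat b_k$ solve
$$\sum_{-n/3<i\le0}\psi(X_{ik}-\widehat a_k^\top X_{i-1}-b)=0 .$$
This version takes $O(n^2p^2)$ arithmetic operations, together with the solution of $p$ monotone scalar equations.

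Both versions use only the constants in the assumptions and upper bounds for $s$ and $\tau$.

**Standing conditions.** Either Version I is used and (A1)–(A3) hold, or Version II is used and (A1)–(A4) hold. In addition, $\Delta_n\le c$ for a sufficiently small constant $c$. In particular $n$ is large, $\delta$ is small, and $s,\tau,6m\le n$.

**Theorem 2.2.** *Under the standing conditions, with high probability, for all $j$ and all $h\in\mathcal D$,*
$$\big|Q[v_j\phi(h)]-\phi(\partial_jh)\big|\le3B\,Q\phi(h)^2+\frac{Cm(L+\log|\mathcal D|)}n .$$

The last term is $O(\delta^2)$ for $\mathcal H$, since $\log|\mathcal H|\le CsL$, and it is $O(\lambda^2)$ for $\mathcal H_0$. The next theorem collects what is needed from the first half of the sample.

**Theorem 2.3.** *Under the standing conditions, with high probability, for all $k$ and $j$,*
$$Q\phi(h_k)^2\le C\delta^2,\qquad\big|Q[v_j\phi(h_k)]-\partial_jh_k\big|\le C\delta^2,\qquad Qv_j^2+\vartheta^2\ge c.\tag{2.3}$$

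### 2.4 Simultaneous inference

Define the $\mathcal F_0$-measurable covariance matrix
$$D_{(k,j),(k',j')}=\frac{\mathbb E[\psi(e_{0k})\psi(e_{0k'})]}{\mu_k\mu_{k'}}\big(Q[v_jv_{j'}]+\vartheta^2\big).\tag{2.4}$$
Its diagonal entries $\sigma_{kj}^2$ are estimated by $\widehat\sigma_{kj}^2=(n\widehat\mu_k^2)^{-1}\sum_{i=1}^nV_{ij}^2\psi(\widehat e_{ik})^2$.

**Theorem 2.4.** *Under the standing conditions, with high probability,*
$$\max_{k,j}\Big|\check A_{kj}-A_{kj}-\frac1{n\mu_k}\sum_{i=1}^nV_{ij}\psi(e_{ik})\Big|\le C\delta^2 .$$

**Theorem 2.5.** *Under the standing conditions, with high probability,*
$$\max_k|\widehat\mu_k-\mu_k|+\max_{k,j}|\widehat\sigma_{kj}^2-\sigma_{kj}^2|\le C\delta .$$

We treat the plain and the studentized statistic together. Take either $\widehat\omega_{kj}=\omega_{kj}=1$ for all entries, or $\widehat\omega_{kj}=\widehat\sigma_{kj}$ and $\omega_{kj}=\sigma_{kj}$ for all entries. With i.i.d. standard normal $\eta_i$ independent of the data, set
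$$T_n=\max_{(k,j)\in\mathcal S}\frac{\sqrt n\,|\check A_{kj}-A_{kj}|}{\widehat\omega_{kj}},\qquad W=\max_{(k,j)\in\mathcal S}\frac{\big|\sum_{i=1}^n\eta_iV_{ij}\psi(\widehat e_{ik})\big|}{\sqrt n\,\widehat\mu_k\widehat\omega_{kj}}.$$
Let $c(\alpha)$ be the $(1-\alpha)$-quantile of $W$ given the data. Let $G$ be the distribution function, given $\mathcal F_0$, of $\max_{(k,j)\in\mathcal S}|Z_{kj}|/\omega_{kj}$, where $Z\sim N(0,D)$. A quotient with zero denominator is read as zero.

**Theorem 2.6.** *Under the standing conditions,*
$$\mathbb E\sup_t\big|\mathbb P(T_n\le t\mid\mathcal F_0)-G(t)\big|\le C\Delta_n^{1/2}\tag{2.5}$$
*and*
$$\sup_{\alpha\in(0,1)}\big|\mathbb P(T_n>c(\alpha))-\alpha\big|\le C\Delta_n^{1/2}.\tag{2.6}$$
*With high probability, the simultaneous intervals $\check A_{kj}\pm\widehat\omega_{kj}c(\alpha)/\sqrt n$, $(k,j)\in\mathcal S$, all have length at most $C\sqrt{\log(2p^2/\alpha)/n}$.*

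Rejecting $H_0$ when some $A^0_{kj}$ lies outside its interval thus gives a test of asymptotic level $\alpha$ whenever $\Delta_n\to0$.

Suppose that $\mathcal S$ has $d$ entries in distinct rows, and that the innovations of these rows are independent. Then (2.4) is diagonal on $\mathcal S$, and (2.5) says that the studentized maximum has approximately the distribution function $(2\Phi(t)-1)_+^d$. Beyond the threshold, no estimator with bounded standard errors has this property.

**Theorem 2.7.** *Suppose that $2\le s\le\min\{n^{1/2},p^{1/3}\}$ and $s^2(\log p)^3/n\to\infty$. There are a set $\mathcal S$ of $d=\lfloor p^{1/12}\rfloor$ entries in distinct rows and a family $\mathcal M_n$ of Gaussian VAR models with the following properties.*

*(a) For large $n$, every model in $\mathcal M_n$ satisfies (A1)–(A4) with $q=\tau=1$, $K=2$, $\gamma=3$ and $\kappa=1/4$. The innovations of the rows in $\mathcal S$ are independent.*

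*(b) For every constant $C_*$ and all estimators $\bar A_{kj}$ and $\bar\sigma_{kj}\in(0,C_*]$, possibly randomized,*
$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal M_n}\ \sup_{t}\Big|\mathbb P\Big(\max_{(k,j)\in\mathcal S}\frac{\sqrt n\,|\bar A_{kj}-A_{kj}|}{\bar\sigma_{kj}}\le t\Big)-(2\Phi(t)-1)_+^d\Big|\ge\frac13 .$$

For example, let $\tau$ be bounded, $2\le s\asymp n^a$ with $0\le a<1/2$, and $\log p\asymp n^b$ with $b>0$. If $2a+3b<1$, the approximation holds under any polynomial moment. If $2a+3b>1$, it is impossible even for Gaussian data.

**Remark 2.8.** The results have the following limitations.

- The upper and lower thresholds differ by powers of $\log n$.
- Version I searches a set of size $e^{O(sL)}$. We obtain polynomial time only under (A4).
- We claim neither an efficient asymptotic variance nor optimality of the exponent $1/2$ in (2.6). We do not pursue rates faster than $\sqrt n$ in submodels with very heavy tails.
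- Conditions (A2) and (A3) replace the conditions of Liu and Zhang (2021b) on $\Sigma_x$ and on the pilot, but are not formally implied by them.

## 3 Estimation

Bernstein inequalities for VAR models were developed by Liu and Zhang (2021a,b). We need one that holds under a fractional moment and retains the variance of the summands. For (2.2), we also need to handle functions that depend on earlier observations. The standing conditions are in force in this section.

Let $X_i''$, $i\in\mathbb Z$, be i.i.d. copies of $X_0$, independent of the innovations. Enlarge $\mathcal F_i$ to include $X_t''$ for $t\le i$; this changes no conditional law of the data. Put
$$X_i'=\sum_{t=0}^{m-1}A^t\varepsilon_{i-t}+A^mX_i''.\tag{3.1}$$
Then $X_i'$ has the stationary law and is independent of $\mathcal F_{i-m}$.

Call $w\in[0,1]^p$ a *profile* if $\sum_lw_l\le1$, and define the subadditive function
$$\|z\|_w=\min\Big\{1,\ n^6\sum_lw_l|z_l|^q\Big\}.$$

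**Lemma 3.1.** *Fix integers $i_0$ and $N\le n$. Let $w_1,\dots,w_N$ be profiles such that $w_t$ is $\mathcal F_{i_0+(t-1)m}$-measurable and $w_{t+1}\le e\,w_t$ coordinatewise. For $x\ge L$,*
$$\mathbb P\Big(\sum_{t=1}^N\|X_{i_0+tm}-X'_{i_0+tm}\|_{w_t}>5x\Big)\le2e^{-x}.$$

A function $g(x,\varepsilon)$ is *regular*, with profile $w$, if $|g|\le C$ and $|g(x,\varepsilon)-g(y,\varepsilon)|\le C\|x-y\|_w$. Sums and products of a bounded number of regular functions are regular, with the average of their profiles.

**Lemma 3.2.** *Let $n'\le n$. Let $f_i$, $i_0<i\le i_0+n'$, be regular with a common profile, where the functions and the profile are $\mathcal F_{i_0}$-measurable. Put $\sigma^2=\max_iQf_i^2$. For $x\ge L$, with probability at least $1-6me^{-x}$,*
$$\frac1n\Big|\sum_i\{f_i(X_{i-1},\varepsilon_i)-Qf_i\}\Big|\le C\Big(\sigma\sqrt{\frac{mx}n}+\frac{mx}n\Big).$$

The next inequality takes the place of a lower bound on the eigenvalues of a covariance matrix. Its proof uses Maurey's sampling argument (Pisier, 1981). We choose the number of draws so that, with probability bounded away from zero, none of them is clipped.

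**Lemma 3.3.** *Let $\pi$ be a probability distribution on a finite set of affine functions. Put $F=\sum_h\pi(h)\phi(h)$ and $\rho^2=\sum_h\pi(h)Q\phi(h)^2$. For every $j$,*
$$\Big|\sum_h\pi(h)\phi(\partial_jh)\Big|\le B\,(Q|F|+\rho^2).$$

The remainder is $\rho^2$ rather than $\rho$. This is why the bias of (2.1) is of second order without any higher moments.

## 4 Gaussian Approximation

For independent bounded vectors with arbitrary covariance, Chernozhukov et al. (2026) proved Gaussian approximation in the sharp range $(\log p)^3=o(n)$. Lopes and Masini (2026) obtained nearly $n^{-1/2}$ rates, including for the bootstrap, with a larger power of $\log p$. For dependent data, see Zhang and Wu (2017) and Su and Sun (2026).

We need the range $(\log p)^3=o(n)$, up to powers of $\log n$, for an $m$-dependent sum and also for its bootstrap. Comparing expected maxima is enough for this purpose and permits a short direct proof. Control of third derivatives through log-concavity and a Fisher information appears in Lopes and Masini (2026). Logistic smoothing and entropy bounds appear in Chernozhukov et al. (2026). The interpolation under local dependence follows Röllin (2013).

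In this section $m\ge1$ and $n\ge2$ are arbitrary, and constants are absolute. Let $\xi_{1-m},\dots,\xi_n$ be independent, and let $Y_i\in\mathbb R^d$ be a function of $(\xi_{i-m},\dots,\xi_i)$. Assume that
$$\mathbb EY_i=0,\qquad\mathbb EY_iY_l^\top=0\quad(i\ne l),\qquad|Y_i|_\infty\le b.$$
Put $S=\sum_{i=1}^nY_i$ and $\Sigma=\operatorname{Cov}(S)$, and let $Z\sim N(0,\Sigma)$.

**Theorem 4.1.** *We have*
$$\sup_t\big|\mathbb E(|S|_\infty-t)_+-\mathbb E(|Z|_\infty-t)_+\big|\le Cmb\log(2d)\log n .$$

**Theorem 4.2.** *Let $\mathbb E^*$ denote expectation over the multipliers only. With probability at least $1-1/n$,*
$$\sup_t\Big|\mathbb E^*\Big(\Big|\sum_{i=1}^n\eta_iY_i\Big|_\infty-t\Big)_+-\mathbb E(|Z|_\infty-t)_+\Big|\le Cmb\log(2dn)\log n .$$

## A Proofs of Results in Section 2

We begin with three elementary facts. First, $|\cdot|^q$ is subadditive, so (A1) gives, for every $J\subset\{t,t+1,\dots\}$,
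$$\mathbb E\Big|\Big(\sum_{u\in J}A^u\varepsilon_{-u}\Big)_l\Big|^q\le\gamma(1+\tau)e^{-t/\tau}\le2n^2e^{-t/\tau}.\tag{A.1}$$
Second, (A2) gives, for every affine $h$,
$$Q\phi(h)^2\ge\kappa\,\phi(\kappa\partial_jh)^2\ge\kappa^3\phi(\partial_jh)^2.\tag{A.2}$$
Third, let $\chi$ be 1-Lipschitz and bounded by one, as $\phi$, $\psi$ and $\psi'$ are. Then
$$|\chi(a+u)-\chi(a)|\le2|\phi(u)|\le2|u|^q.\tag{A.3}$$

Call an affine $h$ *admissible* if it has at most $2s$ nonzero slopes, all of modulus at most $2M$. Give it the profile $w^h_l=(2s)^{-1}\mathbf 1\{\partial_lh\ne0\}$. Since $(2M)^q\le4n^4$ and $s\le n$, (A.3) yields
$$|\chi(a+h(x))-\chi(a+h(y))|\le16n^5\sum_lw^h_l|x_l-y_l|^q.\tag{A.4}$$
Thus $\chi(a+h)$ is regular, uniformly in $a$. Averaging (A.4) over $\pi_t$ shows that $v_{j,t}$ is regular with profile $w_t=\sum_h\pi_t(h)w^h$. Since $\|z\|_w$ is concave in $w$, the function $v_j$ is regular with profile $N^{-1}\sum_tw_t$.

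**Lemma A.1.** *Let $\Psi_k(u)=\mathbb E\psi(e_{0k}+u)$. Then $|b_k|\le R_0+1$, $c_0\le\mu_k\le1$, $|a_k|_\infty\le M$, and for all $u$,*
$$\Psi_k(u)\phi(u)\ge c_0\phi(u)^2,\qquad|\Psi_k(u)-\mu_k\phi(u)|\le\phi(u)^2 .$$
*For rows occurring in $\mathcal S$, we also have $\mathbb E\psi(e_{0k})^2\ge\kappa\psi(\kappa)^2$.*

*Proof.* Markov's inequality gives $\mathbb P(|\varepsilon_{0k}|\le R_0)\ge3/4$. Since $\frac34\psi(1)>\frac14$, the strictly decreasing function $b\mapsto\mathbb E\psi(\varepsilon_{0k}-b)$ changes sign on $[-R_0-1,R_0+1]$. Hence $|b_k|\le R_0+1$, and $c_0\le\Psi_k'\le1$ on $[-1,1]$. As $\Psi_k$ is increasing and $\Psi_k(0)=0$, the first displayed inequality follows.

For $|u|\le1$, the second follows from $|\Psi_k''|\le1$. For $|u|>1$, the numbers $\Psi_k(u)$ and $\mu_k\phi(u)$ have the same sign and modulus at most one, so they differ by at most one.

By (A2) and (A.1), $\kappa(\kappa|a_k|_\infty)^q\le\mathbb E|a_k^\top X_0|^q\le2n^2$. This gives $|a_k|_\infty\le M$ for large $n$. The last claim is immediate from (A2). ∎

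In particular, $h_k$ is admissible in both versions; in Version II, note that $|\widetilde A_{kj}|\le B/\lambda\le M$. Every function to which Lemma 3.2 is applied below is regular by the preceding remarks. Unless stated otherwise, we take $x=4L$ and use a union bound over $k$ and $j$. The deviation in Lemma 3.2 is then $C(\sigma\lambda+\lambda^2)$.

### Proof of Theorem 2.2

Fix $j$. Put $x=\log|\mathcal D|+2L$, $U_t'=X'_{-n+tm}$ and $\mathcal G_t=\mathcal F_{-n+tm}$. The objects $\pi_t$, $\Gamma_t$ and $w_t$ are $\mathcal G_{t-1}$-measurable, whereas $U_t'$ is independent of $\mathcal G_{t-1}$. Since $|\Gamma_t|\le1/5$, we have $w_{t+1}\le e\,w_t$, so Lemma 3.1 applies to $(w_t)$.

Let $\rho_t^2=\sum_h\pi_t(h)Q\phi(h)^2$. Pointwise, $v_{j,t}F_t\ge B(|F_t|-1/n)$. Lemma 3.3 and (A.2) therefore give
$$\sum_h\pi_t(h)Q\Gamma_t(h,\cdot)\le\frac{1/n-\rho_t^2}{20},\qquad Q\Gamma_t(h,\cdot)^2\le\frac{2\kappa^{-3}+18B^2}{400B^2}Q\phi(h)^2\le\frac{Q\phi(h)^2}{20}.\tag{A.5}$$

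Let $\Lambda_t(y)=\sum_h\pi_t(h)e^{\Gamma_t(h,y)}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (A.5) implies $Q\Lambda_t\le1+1/n$. Hence $\mathbb E\prod_t\Lambda_t(U_t')\le e$, and
$$\sum_t\log\Lambda_t(U_t')\le x+1$$
with probability at least $1-e^{-x}$. By (A.4), $\log\Lambda_t$ is regular with profile $w_t$. Lemma 3.1 then gives $\sum_t\log\Lambda_t(U_t)\le Cx$ outside a further event of probability $2e^{-x}$. The recursion (2.2) implies
$$\prod_t\Lambda_t(U_t)=\frac1{|\mathcal D|}\sum_h\exp\sum_t\Gamma_t(h,U_t).$$
Consequently,
$$\max_{h\in\mathcal D}\sum_t\Gamma_t(h,U_t)\le Cx.\tag{A.6}$$

Now fix $h$. Apply Lemma 3.1 to $(w_t)$ and to the constant profile $w^h$. Outside an event of probability $4e^{-x}$,
$$\sum_t|\Gamma_t(h,U_t)-\Gamma_t(h,U_t')|\le Cx .$$
By the second bound in (A.5), the exponential of
$$\sum_t\big\{Q\Gamma_t(h,\cdot)-Q\phi(h)^2/20-\Gamma_t(h,U_t')\big\}$$
has mean at most one. This sum is therefore at most $x$ with probability at least $1-e^{-x}$. Combining these bounds with (A.6) and multiplying by $20B/N$, we obtain
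$$\phi(\partial_jh)-Q[v_j\phi(h)]\le3B\,Q\phi(h)^2+Cx/N .$$
Take a union bound over $j$ and $h$, and use $N\ge n/(6m)$. Since $\mathcal D=-\mathcal D$, the same bound holds for the absolute value. ∎

### Proof of Theorem 2.3

*Version I.* Round the coefficients of $g_k$ to obtain $g_k^\circ\in\mathcal C$, leaving zero slopes unchanged. By (A.1),
$$Q|\phi(g_k-g_k^\circ)|\le M^{-q}(1+2sn^2)\le3/n.\tag{A.7}$$
For fixed $(k,g,h)$, the summand in $\mathcal R_k(g)$ has second moment at most $4Q\phi(h)^2$, and its mean is
$$Q[\Psi_k(g_k-g)\phi(h)]-\tfrac{c_0}2Q\phi(h)^2 .$$
By (A.3) and (A.7), replacing $g_k$ by $g_k^\circ$ changes this mean by at most $6/n$.

Apply Lemma 3.2 with $x=4L+2\log|\mathcal H|$, followed by the arithmetic-geometric mean inequality. With high probability, for all $(k,g,h)$, the sample average is within $\frac{c_0}4Q\phi(h)^2+C\delta^2$ of its mean.

Taking $g=g_k^\circ$ gives $\mathcal R_k(g_k^\circ)\le C\delta^2$. Next take $g=\widehat g_k$ and $h=h_k^\circ:=g_k^\circ-\widehat g_k\in\mathcal H$. Lemma A.1 gives
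$$\tfrac{c_0}4Q\phi(h_k^\circ)^2-C\delta^2\le\mathcal R_k(\widehat g_k)\le\mathcal R_k(g_k^\circ)\le C\delta^2 .$$
Thus $Q\phi(h_k^\circ)^2\le C\delta^2$. Since $\delta$ is small, (A.2) implies $|\partial_jh_k^\circ|<1$. Theorem 2.2 now yields the first two claims of (2.3) for $h_k^\circ$. They pass to $h_k$ by (A.3), (A.7) and $|\partial_j(h_k-h_k^\circ)|\le1/M$. The third claim holds because $\vartheta>0$.

*Version II.* We repeatedly use $|\phi(u)-u|\le u^2$. Theorem 2.2 and (A4) give, with high probability,
$$|Qv_j|\le C\lambda,\qquad\big|Q[v_jx_l]-\mathbf 1\{j=l\}\big|\le C\lambda\qquad\text{for all }j,l.\tag{A.8}$$
By Cauchy–Schwarz, $Qv_j^2\ge(1-C\lambda)^2/K\ge c$.

The functions $v_j$ are $\mathcal F_{-2n/3}$-measurable. The function $v_j(x)\phi(\lambda a_k^\top x+\lambda\varepsilon_k)$ has second moment $O(\lambda^2)$. Its mean is $\lambda A_{kj}+O(\lambda^2)$, by (A.8), $|a_k|_1\le K$ and $|\mathbb E\varepsilon_{0k}|\le(1+K)\sqrt K$. Lemma 3.2 thus gives $\max_{k,j}|\widetilde A_{kj}-A_{kj}|\le C_1\lambda$ with high probability.

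If an index $j$ with $A_{kj}\ne0$ is discarded, then some retained index $j'$ has $A_{kj'}=0$. In that case $|\widetilde A_{kj}|\le|\widetilde A_{kj'}|\le C_1\lambda$. It follows that $u_k=a_k-\widehat a_k$ has at most $2s$ nonzero entries and $|u_k|_\infty\le2C_1\lambda$. Hence
$$|u_k|_1\le Cs\lambda,\qquad Q(u_k^\top x)^2\le C\delta^2 .$$

The vector $\widehat a_k$ is $\mathcal F_{-n/3}$-measurable. By Lemma 3.2, with high probability, the average of the summands in the equation for $\widehat b_k$, evaluated at $b=b_k\pm C_2\delta$, is within $C\delta$ of $\Psi_k(\mp C_2\delta)$. Here $C$ does not depend on $C_2$. For a large constant $C_2$, Lemma A.1 shows that the two averages have opposite signs. Therefore $|\widehat b_k-b_k|\le C_2\delta$ and $Qh_k^2\le C\delta^2$. Finally, (A.8) gives
$$\big|Q[v_j\phi(h_k)]-\partial_jh_k\big|\le BQh_k^2+C\lambda\big(|u_k|_1+|\widehat b_k-b_k|\big)\le C\delta^2 .\qquad∎$$

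### Proof of Theorems 2.4 and 2.5

Work on the $\mathcal F_0$-measurable event (2.3). On it, Cauchy–Schwarz gives $Q|\phi(h_k)|\le C\delta$, and hence $|\partial_jh_k|\le C\delta$. Recall that $\widehat e_{ik}=e_{ik}+h_k(X_{i-1})$. We apply Lemma 3.2 with $i_0=0$. Since $n$ is even, terms linear in $(-1)^i\vartheta$ cancel in the averaged means.

By (A.3), the summands $V_{ij}\{\psi(\widehat e_{ik})-\psi(e_{ik})\}$ have second moments $O(\delta^2)$ under $Q$. By Lemma A.1 and (2.3), their averaged mean is
$$Q[v_j\Psi_k(h_k)]=\mu_k\partial_jh_k+O(\delta^2).$$
Treat the three other averages below in the same way, using (A.3) for the means and $\sigma\le C$. With high probability, uniformly in $k$ and $j$,
$$\begin{aligned}
\frac1n\sum_iV_{ij}\{\psi(\widehat e_{ik})-\psi(e_{ik})\}&=\mu_k\partial_jh_k+O(\delta^2),\\
\frac1n\sum_iV_{ij}\psi(e_{ik})&=O(\lambda),\\
\widehat\mu_k&=\mu_k+O(\delta),\\
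\frac1n\sum_iV_{ij}^2\psi(\widehat e_{ik})^2&=\mu_k^2\sigma_{kj}^2+O(\delta).
\end{aligned}\tag{A.9}$$
As $\mu_k\ge c_0$, the last two lines prove Theorem 2.5. The first line gives
$$\check A_{kj}-A_{kj}=\frac1{n\widehat\mu_k}\sum_iV_{ij}\psi(e_{ik})+\Big(\frac{\mu_k}{\widehat\mu_k}-1\Big)\partial_jh_k+O(\delta^2).$$
The middle term is $O(\delta^2)$. Replacing $\widehat\mu_k$ by $\mu_k$ in the first term costs $O(\lambda\delta)$. This proves Theorem 2.4. ∎

### Proof of Theorem 2.6

Put $r_n=m(s+\log n)L/\sqrt n$. Then
$$\sqrt n\,\delta^2\le r_n,\qquad\delta\sqrt L\le r_n,\qquad r_n\sqrt L\le C\Delta_n .$$
We work on the event (2.3). There, Lemma A.1 gives $c\le\sigma_{kj}\le C$ for $(k,j)\in\mathcal S$.

*Step 1: reduction to an $m$-dependent sum.* For $0\le i<n$, define $X_i^\circ$ by (3.1), with the variables $(\varepsilon_t,X_t'')$, $t\le0$, replaced by fresh independent copies. Thus $X_i^\circ=X_i'$ for $i\ge m$. For $(k,j)\in\mathcal S$, let
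$$Y_{i,kj}=\frac{\{v_j(X^\circ_{i-1})+(-1)^i\vartheta\}\psi(e_{ik})}{\sqrt n\,\mu_k\omega_{kj}},\qquad\widehat Y_{i,kj}=\frac{V_{ij}\psi(\widehat e_{ik})}{\sqrt n\,\widehat\mu_k\widehat\omega_{kj}}.$$
Given $\mathcal F_0$, the $Y_i$ are martingale differences and satisfy the conditions of Section 4 with $b=C/\sqrt n$. Their sum $S$ has exactly the covariance of $(Z_{kj}/\omega_{kj})_{(k,j)\in\mathcal S}$.

Bound the first $m$ terms trivially, and apply Lemma 3.1 to each residue class modulo $m$. With high probability this gives the first bound below, and Lemma 3.2 gives the second:
$$\max_j\sum_{i=1}^n|v_j(X_{i-1})-v_j(X^\circ_{i-1})|\le CmL,\qquad\max_k\frac1n\sum_{i=1}^n\phi(h_k(X_{i-1}))^2\le C\delta^2 .$$
Together with (A.3), (A.9) and Theorems 2.4 and 2.5, these imply that, with high probability,
$$\big|T_n-|S|_\infty\big|\le Cr_n,\qquad\max_{(k,j)\in\mathcal S}\sum_i(\widehat Y_{i,kj}-Y_{i,kj})^2\le C\delta^2.\tag{A.10}$$
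By the Gaussian maximal inequality, the second bound gives
$$\mathbb E^*\Big|\sum_i\eta_i(\widehat Y_i-Y_i)\Big|_\infty\le C\delta\sqrt L\le Cr_n.\tag{A.11}$$

*Step 2: distribution functions.* Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that a centered Gaussian vector $\zeta\in\mathbb R^d$, $d\ge2$, with variances at least $c$ satisfies
$$\mathbb P(\zeta\le y+a\mathbf 1)-\mathbb P(\zeta\le y)\le Ca\sqrt{\log d}\qquad(y\in\mathbb R^d,\ a>0).$$
Applied to $(\pm Z_{kj}/\omega_{kj})$, it shows that $G$ is $C\sqrt L$-Lipschitz.

Let $U_G$ have distribution function $G$. Suppose a random variable $U$ satisfies $\sup_t|\mathbb E(U-t)_+-\mathbb E(U_G-t)_+|\le Cr_n$. For $a>0$,
$$\frac{(u-t)_+-(u-t-a)_+}a\le\mathbf 1\{u>t\}\le\frac{(u-t+a)_+-(u-t)_+}a .$$
Choosing $a=r_n^{1/2}L^{-1/4}$ gives
$$\sup_t|\mathbb P(U\le t)-G(t)|\le C(r_n/a+a\sqrt L)\le C\Delta_n^{1/2}.$$
By Theorem 4.1, this applies to $|S|_\infty$ given $\mathcal F_0$. By Theorem 4.2 and (A.11), it applies with high probability to $W$ given the data.

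Let $\mathcal B$ be the union of all exceptional events so far, including the failure of (2.3). Then $\mathbb P(\mathcal B)\le C/n$. By (A.10) and the Lipschitz bound on $G$,
$$\sup_t|\mathbb P(T_n\le t\mid\mathcal F_0)-G(t)|\le C\Delta_n^{1/2}+\mathbb P(\mathcal B\mid\mathcal F_0).$$
Taking expectations proves (2.5).

*Step 3: critical values.* Off $\mathcal B$, the bootstrap distribution function is uniformly within $\epsilon=C\Delta_n^{1/2}$ of the continuous function $G$. Hence $|G(c(\alpha))-(1-\alpha)|\le\epsilon$ for every $\alpha$, and so, off $\mathcal B$,
$$\{G(T_n)>1-\alpha+\epsilon\}\subset\{T_n>c(\alpha)\}\subset\{G(T_n)\ge1-\alpha-\epsilon\}.$$
The function $G$ is $\mathcal F_0$-measurable, and it is continuous on the event (2.3). So (2.5) shows that the law of $G(T_n)$ is within Kolmogorov distance $C\Delta_n^{1/2}$ of the uniform law. This proves (2.6).

Off $\mathcal B$, both $\widehat\omega_{kj}$ and the bootstrap variances $\widehat\sigma_{kj}^2/\widehat\omega_{kj}^2$ are bounded. A Gaussian union bound gives the stated length. ∎

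### Proof of Theorem 2.7

We use many independent copies of a sparse covariance perturbation, of the kind constructed by Cai and Guo (2017) for one regression coefficient. Put
$$R=\lfloor p^{1/2}\rfloor,\qquad\rho=\min\Big\{n^{-1/2},\ \frac{(s-1)\log p}{400n}\Big\}.$$
The hypotheses imply $p\to\infty$ and $\rho\sqrt{n\log d}\to\infty$. Take $n$ large enough that $\rho\le1/4$.

*The models.* Form $d$ independent blocks of coordinates $(y,x,z)$, where $y$ and $x$ are scalars and $z$ consists of $s-1$ groups of $R$ coordinates. This uses at most $p$ coordinates for large $n$. Let the remaining coordinates be independent standard Gaussian white noise.

In each block, choose a vector $\theta$ with one entry $\sqrt{\rho/(s-1)}$ in each group and zeros elsewhere. For a sign $\varsigma$ common to all blocks, let the triples $(y_i,x_{i-1},z_{i-1})$ be i.i.d. $N(0,I+E_\theta)$, where
$$E_\theta=\begin{pmatrix}0&0&\varsigma\theta^\top\\0&0&\theta^\top\\\varsigma\theta&\theta&0\end{pmatrix}.$$
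Gaussian regression gives
$$y_i=\frac{\varsigma}{1-\rho}\big(\theta^\top z_{i-1}-\rho x_{i-1}\big)+\varepsilon_i^y,\qquad\operatorname{Var}(\varepsilon^y_i)=\frac{1-2\rho}{1-\rho}\in[2/3,1].$$
This is a VAR(1) model in which only the $y$-rows are nonzero. These rows have $s$ nonzero entries and independent innovations. Moreover, $A^2=0$ and $\|A\|_\infty=(\rho+\sqrt{(s-1)\rho})/(1-\rho)\le2$. The covariance of $X_0$ has unit diagonal and eigenvalues in $[1/2,3/2]$.

Let $\mathcal M_n$ consist of these models and the standard white noise model $\mathbb P_0$. Let $\mathcal S$ consist of the $d$ entries $(y,x)$. The preceding facts give (a).

*Indistinguishability.* Let $\mathbb P_\varsigma$ be the mixture obtained by choosing the nonzero position uniformly and independently in every group of every block. The observations are a function of $2n+2$ triples per block.

Let $f_\theta$ be the density of one triple, and $f_0$ the standard normal density. The matrix $E_\theta E_{\theta'}$ has the eigenvalue $2\theta^\top\theta'$ twice, and its other eigenvalues are zero. Since the spectral norm of $E_\theta$ is $\sqrt{2\rho}<1$, a Gaussian integral gives
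$$\int\frac{f_\theta f_{\theta'}}{f_0}=\det(I-E_\theta E_{\theta'})^{-1/2}=(1-2\theta^\top\theta')^{-1}\le e^{4\theta^\top\theta'}.$$
Two independent draws from the mixing distribution agree in $J\sim\operatorname{Bin}(d(s-1),1/R)$ groups. Therefore
$$1+\chi^2(\mathbb P_\varsigma,\mathbb P_0)\le\mathbb E\exp\Big\{\frac{16n\rho J}{s-1}\Big\}\le\exp\Big\{\frac{ds\,p^{1/25}}R\Big\}\to1,$$
because $\frac1{12}+\frac13+\frac1{25}<\frac12$. Thus $\mathbb P_+$ and $\mathbb P_-$ are within $o(1)$ of $\mathbb P_0$ in total variation.

*Conclusion.* Let $\epsilon_n$ be the double supremum in (b). Let $\bar T_0$ and $\bar T_\varsigma$ be the maximum in (b), with $A_{kj}$ replaced by $0$ and by $-\varsigma\rho/(1-\rho)$ respectively. These are the true values under $\mathbb P_0$ and $\mathbb P_\varsigma$. With $a_n=\sqrt n\rho/(2C_*)$,
$$\max\{\bar T_+,\bar T_-\}\ge\bar T_0+2a_n .$$
Since $a_n\sqrt{\log d}\to\infty$, the Gumbel limit for Gaussian maxima provides $t_n$ such that
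$$(2\Phi(t_n-a_n)-1)_+^d\to0,\qquad(2\Phi(t_n+a_n)-1)_+^d\to1 .$$
It follows that
$$1-\epsilon_n-o(1)\le\mathbb P_0(\bar T_0>t_n-a_n)\le\sum_{\varsigma=\pm}\mathbb P_\varsigma(\bar T_\varsigma>t_n+a_n)+o(1)\le2\epsilon_n+o(1).$$
Hence $\liminf\epsilon_n\ge1/3$. ∎

## B Proofs of Results in Section 3

From Appendix A, these proofs use only (A.1) and (A.2).

### Proof of Lemma 3.1

Write $\mathcal G_t=\mathcal F_{i_0+tm}$ and $\xi_t=\sum_{u<m}A^u\varepsilon_{i_0+tm-u}$. Then
$$X_{i_0+tm}-X'_{i_0+tm}=A^{tm}X_{i_0}+\sum_{r=1}^{t-1}A^{(t-r)m}\xi_r-A^mX''_{i_0+tm}.$$
By subadditivity and $w_{r+k}\le e^kw_r$, the sum in the lemma is at most
$$\sum_{t=1}^N\|A^{tm}X_{i_0}\|_{w_t}+\sum_{r=1}^N\sum_{k\ge0}H_{rk},$$
where
$$H_{r0}=\|A^mX''_{i_0+rm}\|_{w_r},\qquad H_{rk}=\min\{1,e^k\|A^{km}\xi_r\|_{w_r}\}\quad(k\ge1).$$

In the first sum, the terms with $t\le2x$ contribute at most $2x$. By (A.1) and $e^{-m/\tau}\le n^{-12}$, the others have total mean at most $\sum_{t>2x}2pn^{-4t}\le e^{-x}$. So the first sum exceeds $2x+1$ with probability at most $e^{-x}$.

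The variables $H_{rk}$ lie in $[0,1]$ and are $\mathcal G_r$-measurable. The pair $(\xi_r,X''_{i_0+rm})$ is independent of $\mathcal G_{r-1}$, while $w_r$ is $\mathcal G_{r-1}$-measurable. Hence (A.1) gives
$$\mathbb E[H_{rk}\mid\mathcal G_{r-1}]\le2e^kn^{-4\max\{k,1\}}.$$
By telescoping,
$$\exp\Big(\sum_{k\ge0}H_{rk}\Big)-1\le\sum_{k\ge0}e^k(e^{H_{rk}}-1)\le2\sum_{k\ge0}e^kH_{rk}.$$
For $n\ge6$, the conditional mean of the right side is at most $1/n$. Therefore $\mathbb E\exp\sum_{r,k}H_{rk}\le e$, and the double sum exceeds $x+1$ with probability at most $e^{-x}$. Finally, $3x+2\le5x$. ∎

### Proof of Lemma 3.2

The first $m$ summands contribute at most $Cm$. Split the other indices into residue classes modulo $m$, and apply Lemma 3.1 to each class with the constant profile. Outside an event of probability $2me^{-x}$, replacing $X_{i-1}$ by $X'_{i-1}$ changes the sum by at most $Cmx$.

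For $i>i_0+m$, the pairs $(X'_{i-1},\varepsilon_i)$ have law $Q$ and are jointly independent of $\mathcal F_{i_0}$. Within a residue class modulo $m+1$, they are mutually independent. Apply the classical Bernstein inequality conditionally on $\mathcal F_{i_0}$. A class with $n_r$ terms contributes at most $C(\sigma\sqrt{n_rx}+x)$ with probability at least $1-2e^{-x}$. Summing over the classes and using $\sum_r\sqrt{n_r}\le\sqrt{(m+1)n}$ completes the proof. ∎

### Proof of Lemma 3.3

Put $\theta=\sum_h\pi(h)\phi(\partial_jh)$. By (A.2),
$$\sum_h\pi(h)\phi(\partial_jh)^2\le\kappa^{-3}\rho^2 .$$
If $\rho=0$, then $\theta=0$. If $\rho^2>\kappa^4/8$, then $|\theta|\le1\le B\rho^2$. Otherwise let
$$R=\lfloor\kappa^4/(8\rho^2)\rfloor\ge\kappa^4/(16\rho^2).$$
Draw $h^1,\dots,h^R$ independently from $\pi$, independently of $X=X_0$, and let $\bar h$ be their average. Consider three events.

1. We have $|h^r(X)|\le1$ and $|\partial_jh^r|\le1$ for all $r$. This fails with probability at most $R\rho^2(1+\kappa^{-3})\le\kappa/4$.

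2. We have
$$\Big|\frac1R\sum_r\phi(h^r(X))-F(X)\Big|+\Big|\frac1R\sum_r\phi(\partial_jh^r)-\theta\Big|\le z:=32\kappa^{-9/2}\rho^2 .$$
The left side has mean at most $(1+\kappa^{-3/2})\rho/\sqrt R\le8\kappa^{-7/2}\rho^2$. So this also fails with probability at most $\kappa/4$.

3. We have $|\bar h(X)|\ge\kappa|\partial_j\bar h|$. By (A2), applied conditionally on the draws, this has probability at least $\kappa$.

All three events occur with probability at least $\kappa/2$. On the first, the two averages in the second equal $\bar h(X)$ and $\partial_j\bar h$. Hence $|F(X)|\ge\kappa|\theta|-z$ on the intersection. It follows that $Q|F|\ge\frac\kappa2(\kappa|\theta|-z)$, that is,
$$|\theta|\le2\kappa^{-2}Q|F|+32\kappa^{-11/2}\rho^2\le B(Q|F|+\rho^2).\qquad∎$$

## C Proofs of Results in Section 4

The first lemma is a standard level-one inequality; compare Talagrand (1996).

**Lemma C.1.** *Let $g$ be a standard Gaussian or Rademacher vector. Let $\pi_1,\dots,\pi_d$ be nonnegative functions of $g$ with sum one, and put $P_j=\mathbb E\pi_j$. Then*
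$$\sum_{j:P_j>0}\frac{|\mathbb E[\pi_jg]|_2^2}{P_j}\le2\log d .$$

*Proof.* Let $a=\mathbb E[\pi_jg]/P_j$. Jensen's inequality under the density $\pi_j/P_j\le1/P_j$ gives
$$|a|_2^2\le\log\big(P_j^{-1}\mathbb Ee^{a^\top g}\big)\le\log(1/P_j)+|a|_2^2/2 .$$
The sum in the lemma is thus at most $2\sum_jP_j\log(1/P_j)\le2\log d$. ∎

For $\beta>0$, let $F_\beta(x)=\beta^{-1}\log\sum_{j=1}^de^{\beta x_j}$. For a matrix $I$, write $I[a]=a^\top Ia$.

**Lemma C.2.** *Let $R$ be positive semidefinite and $g$ standard Gaussian. Put $u(x)=\mathbb EF_\beta(x+R^{1/2}g)$, $P_j=\partial_ju$, $\ell_j=\log P_j$ and $I(x)=\sum_jP_j\nabla\ell_j\nabla\ell_j^\top$. For all $x,z,a,a'$:*

*(i) $|\nabla^3u(x)[a,a',z]|\le|z|_\infty\big(I(x)[a]+I(x)[a']\big)$;*

*(ii) $I(x+z)\preceq e^{4\beta|z|_\infty}I(x)$;*

*(iii) $\operatorname{tr}(I(x)R)\le2\log d$.*

*Proof.* Let $\pi_j=\partial_jF_\beta$, so that $P_j(x)=\mathbb E\pi_j(x+R^{1/2}g)$. The function $\log\pi_j=\beta x_j-\beta F_\beta$ is concave, and
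$$|z^\top\nabla\log\pi_j|\le2\beta|z|_\infty,\qquad(\nabla^2\log\pi_j)[z]\ge-\beta^2|z|_\infty^2 .$$
Both bounds pass to $\ell_j$, the first by averaging and the second by Cauchy–Schwarz. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell_j$ is concave. Thus $H_j=-\nabla^2\ell_j$ satisfies $0\le H_j[z]\le\beta^2|z|_\infty^2$. Differentiating $\sum_jP_j=1$ twice gives
$$\sum_jP_jH_j=I.\tag{C.1}$$

We have
$$\nabla^3u[a,a',z]=\sum_jz_jP_j\big\{(a^\top\nabla\ell_j)(a'^\top\nabla\ell_j)-a^\top H_ja'\big\}.$$
Part (i) follows from positive semidefiniteness and (C.1).

The derivative of $I[a]$ in direction $z$ is
$$\sum_jP_j(z^\top\nabla\ell_j)(a^\top\nabla\ell_j)^2-2\sum_jP_j(a^\top\nabla\ell_j)\,a^\top H_jz .$$
The first term has modulus at most $2\beta|z|_\infty I[a]$. So does the second, by $|a^\top H_jz|\le\beta|z|_\infty H_j[a]^{1/2}$, Cauchy–Schwarz and (C.1). Grönwall's inequality gives (ii).

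Gaussian integration by parts gives $R^{1/2}\nabla P_j=\mathbb E[\pi_j(x+R^{1/2}g)\,g]$. Part (iii) is therefore Lemma C.1. ∎

In the remaining two proofs, replace $Y_i$ by $(0,Y_i,-Y_i)$, and change $S$, $Z$, $\Sigma$ and $d$ accordingly. With $y=(0,-t,\dots,-t)$, we then have $(|S|_\infty-t)_+=\max_j(y+S)_j$.

### Proof of Theorem 4.1

Take $\beta=1/(mb)$, so that $0\le F_\beta(x)-\max_jx_j\le mb\log d$. With $Z$ independent of $S$, let
$$\Xi(\theta)=\mathbb EF_\beta\big(y+\sqrt\theta S+\sqrt{1-\theta}Z\big).$$
It suffices to bound $|\Xi(1)-\Xi(0)|$.

Fix $\theta\in(0,1)$ and apply Lemma C.2 with $R=(1-\theta)\Sigma$. Put $f(x)=u(y+\sqrt\theta x)$ and $J(x)=I(y+\sqrt\theta x)$. Gaussian integration by parts gives
$$2\theta\,\Xi'(\theta)=\mathbb E\big[S^\top\nabla f(S)-\operatorname{tr}(\Sigma\nabla^2f(S))\big].\tag{C.2}$$

For $r=1,2,3$, let $N_{ir}=\sum_{|l-i|\le rm}Y_l$. Then:

- $S-N_{i1}$ is independent of $Y_i$;
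- $S-N_{i2}$ is independent of $(Y_i,N_{i1})$;
- $S-N_{i3}$ is independent of $(N_{i1},N_{i2})$.

Let $(Y_i',N_{i1}')$ be a copy of $(Y_i,N_{i1})$ independent of everything else. Use the first two properties and $\Sigma=\sum_i\mathbb EY_iN_{i1}^\top$. The right side of (C.2) becomes the sum over $i$ of
$$\int_0^1\mathbb E\{\nabla^2f(S-aN_{i1})-\nabla^2f(S-N_{i2})\}[Y_i,N_{i1}]\,da-\mathbb E\{\nabla^2f(S)-\nabla^2f(S-N_{i2})\}[Y_i',N_{i1}'].$$

Write each difference of Hessians as an integral of third derivatives along a segment. All points on these segments lie within $7mb$ of $S-N_{i3}$ in the maximum norm. Apply Lemma C.2(i) with $z=Y_i$ or $z=Y_i'$, and then Lemma C.2(ii). The $i$-th term has modulus at most
$$C\theta^{3/2}b\,\mathbb E\big\{J(S-N_{i3})[N_{i1}]+J(S-N_{i3})[N_{i1}']+J(S-N_{i3})[N_{i2}]\big\}.$$
Each vector in square brackets is centered and independent of $S-N_{i3}$. Because the $Y_l$ are uncorrelated, its covariance is at most $\Sigma_i=\sum_{|l-i|\le2m}\operatorname{Cov}(Y_l)$.

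Lemma C.2(ii) also gives $J(S-N_{i3})\preceq CJ(S)$, and $\sum_i\Sigma_i\preceq5m\Sigma$. By Lemma C.2(iii),
$$|\Xi'(\theta)|\le Cmb\,\mathbb E\operatorname{tr}(J(S)\Sigma)\le\frac{Cmb\log d}{1-\theta}.$$
Integration over $(0,1-1/n)$ contributes at most $Cmb\log d\log n$.

For the remaining interval, note that $F_\beta$ is 1-Lipschitz in the maximum norm, $|S|_\infty\le nb$ and $\Sigma_{jj}\le nb^2$. Hence
$$|\Xi(1)-\Xi(1-1/n)|\le n^{-1}\mathbb E|S|_\infty+n^{-1/2}\mathbb E|Z|_\infty\le Cb\sqrt{\log d}.\qquad∎$$

### Proof of Theorem 4.2

Let $r_1,\dots,r_n$ be independent Rademacher signs, independent of $\xi$, and set
$$f_t(\xi)=\mathbb E_r\max_j\Big(y+\sum_ir_iY_i\Big)_j .$$
Apply Theorem 4.1 to $(r_iY_i)$ conditionally on $\xi$. It shows that $f_t$ is within $Cmb\log d\log n$ of $\mathbb E^*(|\sum_i\eta_iY_i|_\infty-t)_+$. Applied unconditionally, with underlying variables $(\xi_i,r_i)$, it shows that $\mathbb Ef_t$ is within the same distance of $\mathbb E(|Z|_\infty-t)_+$. It remains to bound $f_t-\mathbb Ef_t$.

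We use the following inequality (Maurer, 2006; Boucheron et al., 2013, Theorems 6.7 and 6.9). Let $f$ be a function of independent variables, and let $\inf_af$ be its infimum over the $a$-th variable. If $f-\inf_af\le c$ for all $a$ and $\sum_a(f-\inf_af)^2\le v$, then
$$\mathbb P(|f-\mathbb Ef|>z)\le2\exp\{-z^2/(2v+2cz/3)\}.\tag{C.3}$$

Let $f_t^{(a)}$ be $f_t$ with the summands $a\le i\le a+m$ omitted. It does not depend on $\xi_a$, and $f_t\ge f_t^{(a)}$ by Jensen's inequality. Thus
$$0\le f_t-\inf\nolimits_af_t\le f_t-f_t^{(a)}\le(m+1)b .$$
Let $j^*=j^*(r)$ be the smallest maximizing index in the definition of $f_t$, and put $c_i=\mathbb E_r[r_iY_{ij^*}]$. Using the index $j^*$ in $f_t^{(a)}$ gives
$$f_t-f_t^{(a)}\le\sum_{a\le i\le a+m}c_i .$$
With $P_j=\mathbb P_r(j^*=j)$, Cauchy–Schwarz and Lemma C.1 yield
$$\sum_ic_i^2\le b^2\sum_i\sum_{j:P_j>0}\frac{(\mathbb E_r[r_i\mathbf 1\{j^*=j\}])^2}{P_j}\le2b^2\log d .$$
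So (C.3) applies with $c=(m+1)b$ and $v=2(m+1)^2b^2\log d$.

Take a union bound over $t\in\{0,b,\dots,nb\}$. With probability at least $1-1/n$, we have $|f_t-\mathbb Ef_t|\le Cmb\log(dn)$ at all these points. Both $f_t$ and $\mathbb Ef_t$ are 1-Lipschitz in $t$ and vanish for $t\ge nb$, and their difference is constant for $t\le0$. The bound therefore holds for all $t$. ∎
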